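# A Short Convergence Proof for the Parameter Estimation-Based Extended Observer with Filter Transients Neglected

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Glushchenko and Lastochkin on exponential convergence of their extended adaptive observer for overparameterized linear systems with an exosystem-generated disturbance. The theorem relies on a convention: decaying filter transients are neglected after a waiting time. We adopt this convention and their parametrization hypotheses, and assume bounded signals and a nonzero disturbance gain. We then give a short self-contained proof, which: (*i*) reduces the disturbance-rejection filters to one scalar transfer function; (*ii*) obtains every regression equation from Cramer's rule and linear independence; (*iii*) uses only one of the two original finite excitation conditions. A first-order example shows that without the convention the statement fails, whatever observer is used. The same proof gives convergence of a modified observer with nothing neglected, provided that an augmented regressor is finitely exciting and the plant together with the exosystem is observable.

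## I. Introduction

An adaptive observer estimates the state of a plant while it learns the plant parameters. For linear SISO systems such observers go back to Carroll and Lindorff [1], and Kreisselmeier's filters [2] turn their design into a linear regression problem. Dynamic regressor extension and mixing [3] splits the regression into scalar equations. Parameter estimation-based observers [4], [5] treat initial conditions as further unknowns and recover the state algebraically. Nikiforov [6] developed filters for exosystem-generated disturbances in uncertain plants.

Glushchenko and Lastochkin combined these tools to estimate the physical state of an overparameterized plant, first without disturbances [7], [8] and then with them [9]–[12]. Our subject is the main theorem of [10]. It states that, under two finite excitation conditions, the state, disturbance and parameter errors of an algebraic observer converge to zero exponentially.

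The proofs for [10] are in a separate supplement. We have not seen that supplement or the proofs in [11], and we know of no proof by other authors. We therefore compare with the authors' own treatment of the corresponding steps in [9, Appendix] and [12, Section III]. The existing analysis has two drawbacks.

- **D1)** It depends on several outside results. The first regression equation alone is derived in [9, Appendix A] from the parametrization theory of [6], a lemma on excitation of filtered signals, and a theorem on positivity of the extended regressor. The disturbance estimate in [10] is given its own excitation hypothesis.
- **D2)** Decaying terms are discarded along the way (see [10, Remark 2] and [9, (A4), (A5)]), although the theorem does not mention this.

The present proof has the following features.

- **F1)** The disturbance-rejection filters are shown to form one scalar filter, whose numerator contains the characteristic polynomial of the exosystem. A pole–zero cancellation then replaces the appeal to [6].
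- **F2)** Excitation is used only as linear independence. No excitation level is estimated, none of the results in **D1** is needed, and the second excitation hypothesis is dropped.
- **F3)** The two discarded terms are identified. With them discarded, we prove all conclusions of [10] for the same observer. With them kept, the statement is false, so we do not prove it in that literal form. For that case we prove convergence of a modified observer under a different excitation condition and an observability condition.

The cancellation in **F1** is an instance of the internal model idea [13]. Multiplication by an adjugate is the mixing step of [3], and its use with heterogeneous mappings is due to [7]–[10]. The final passage from parameter errors to state errors is standard (compare [12]). The modification in **F3** applies the initial-condition idea of [4], [5], [7].

Section II states the problem, Section III gives the results, Section IV gives examples, and Section V concludes. The lemmas and theorems are proved in the Appendix.

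**Notation and Definitions.** The initial time is $0$. A signal *decays* if its norm is at most $ce^{-\lambda t}$ for some $c,\lambda>0$. Errors are written $\tilde a=\hat a-a$. We use the identity $\operatorname{adj}\{X\}X=\det\{X\}I$. We also use the fact that a signal with a strictly proper rational Laplace transform is an exponential polynomial. Such a signal decays if the denominator is Hurwitz, and it vanishes on an interval only if it vanishes identically.

**Definition 1.** *A mapping $\mathcal F$ is heterogeneous with multiplier $\Pi$ if there are known mappings $\mathcal T_{\mathcal F}$, $\overline\Xi_{\mathcal F}$ and a number $\ell\ge1$ such that $\mathcal F^\sharp(\mathcal Y,\omega):=\mathcal T_{\mathcal F}(\overline\Xi_{\mathcal F}(\omega)\mathcal Y)$ satisfies, for all $a$ and all $\omega\in\mathbb R$,*

$$
\mathcal F^\sharp(\omega a,\omega)=\Pi(\omega)\mathcal F(a),\qquad |\det\Pi(\omega)|\ge|\omega|^{\ell}. \tag{1}
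$$

**Definition 2.** *A vector signal $\varphi$ is finitely exciting ($\varphi\in\mathrm{FE}$) over a compact interval $J$ of positive length if $\int_J\varphi\varphi^{\mathrm T}d\tau$ is positive definite. Equivalently, no $c\ne0$ satisfies $c^{\mathrm T}\varphi=0$ almost everywhere on $J$.*

## II. Problem Statement

The plant and the exosystem are

$$
\dot x=A(\theta)x+B(\theta)u+D(\theta)\delta,\qquad y=C^{\mathrm T}(\theta)x, \tag{2}
$$

$$
\dot x_\delta=\mathcal A_\delta x_\delta,\qquad \delta=h_\delta^{\mathrm T}x_\delta, \tag{3}
$$

where $x\in\mathbb R^n$ and $x_\delta\in\mathbb R^{n_\delta}$. The parameter $\theta\in\mathbb R^{n_\theta}$ and the initial states $x_0$, $x_{\delta0}$ are unknown. The mappings $A,B,C,D$ and the pair $(h_\delta^{\mathrm T},\mathcal A_\delta)$ are known, and the scalars $u,y$ are measured. The pair $(C^{\mathrm T},A)$ is observable and $D(\theta)\neq0$. We put $\Phi_\delta=e^{\mathcal A_\delta t}$.

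**Assumption 1.** *The signals $u$ and $x$ are bounded on $[0,\infty)$.*

**Assumption 2.** *The pair $(h_\delta^{\mathrm T},\mathcal A_\delta)$ is observable, and the disturbances generated by (3) are bounded, i.e., $h_\delta^{\mathrm T}\Phi_\delta$ is bounded.*

The goal is to show that the observation errors $\tilde x$ and $\tilde\delta$ decay.

**Remark 1.** We have made four points of [10] explicit.

- Boundedness of $u$ is part of Assumption 1, as the authors use it in [9, Appendix A].
- Boundedness of $\delta$ is understood for every value of the unknown $x_{\delta0}$.
- The condition $D\ne0$ is necessary, since otherwise $\delta$ does not act on the plant.
- The inequality in (1) is printed in [10] without moduli. They are needed to keep $\det\Pi$ away from zero when $\omega^\ell<0$.

Structural identifiability of $\theta$, also assumed in [10], enters only through Hypothesis 1 below.

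## III. Main Result

By observability, a change of coordinates $x=T_I(\theta)\xi$ brings (2) to the observer canonical form

$$
\dot\xi=A_0\xi+\psi_ay+\psi_bu+\psi_d\delta,\qquad y=C_0^{\mathrm T}\xi,\qquad \xi(0)=\xi_0. \tag{4}
$$

Here $A_0$ is the upper shift matrix, $C_0$ is the first unit vector, and $\psi_d=T_I^{-1}D\ne0$. Let $\eta=\operatorname{col}\{\psi_a,\psi_b\}$ and $\kappa=\operatorname{col}\{\eta,\psi_d\}$.

We recall the construction of [10]. It uses Hurwitz matrices $A_K=A_0-KC_0^{\mathrm T}$ and $G\in\mathbb R^{n_\delta\times n_\delta}$, vectors $l,\beta$, and a nonsingular matrix $M_\delta$ such that

$$
M_\delta\mathcal A_\delta-GM_\delta=l\,h_\delta^{\mathrm T}\mathcal A_\delta,\qquad \beta^{\mathrm T}=h_\delta^{\mathrm T}\mathcal A_\delta M_\delta^{-1}. \tag{5}
$$

The characteristic polynomials of $A_K$, $G$, $\mathcal A_\delta$ are denoted by $\chi_K$, $\chi_G$, $\chi_\delta$. The following filters start from zero:

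$$
\begin{gathered}
\dot z=A_Kz+Ky,\qquad \dot\Omega=A_K\Omega+I_ny,\qquad \dot P=A_KP+I_nu,\\
\dot U=A_KU+I_n\delta,\qquad \dot V=A_KV+(h_\delta^{\mathrm T}\Phi_\delta)\otimes I_n,
\end{gathered} \tag{6}
$$

$$
\dot F=GF+Gly-lC_0^{\mathrm T}\dot z,\qquad \dot N=GN-lC_0^{\mathrm T}\dot\Omega,\qquad \dot H=GH-lC_0^{\mathrm T}\dot P. \tag{7}
$$

All of them except $U$ can be implemented. A subscript $f$ denotes the zero-state response of $1/(s+k_1)$, where $k_1>0$. Define the measurable signals

$$
\begin{gathered}
\overline q=y-C_0^{\mathrm T}z,\qquad \zeta=[\Omega\ \ P]^{\mathrm T}C_0,\qquad \overline\varphi=\dot\zeta+[N\ \ H]^{\mathrm T}\beta,\\
\rho=\overline q-k_1\overline q_f-\beta^{\mathrm T}(F_f+ly_f).
\end{gathered} \tag{8}
$$

**Lemma 1.** *Let Assumptions 1 and 2 hold. Put $v^{\mathrm T}=C_0^{\mathrm T}V(I_{n_\delta}\otimes\psi_d)$ and $\varepsilon_0=C_0^{\mathrm T}e^{A_Kt}\xi_0$. Then there is a decaying signal $\varepsilon_1$ such that, for all $t\ge0$,*

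$$
\xi=z+[\Omega\ \ P\ \ U]\kappa+e^{A_Kt}\xi_0, \tag{9}
$$

$$
\overline q=\zeta^{\mathrm T}\eta+v^{\mathrm T}x_{\delta0}+\varepsilon_0, \tag{10}
$$

$$
\rho=\overline\varphi_f^{\mathrm T}\eta+\varepsilon_1. \tag{11}
$$

*Moreover, $v\in\mathrm{FE}$ over every interval, and $\overline\varphi_f\in\mathrm{FE}$ over every interval over which $\overline\varphi\in\mathrm{FE}$.*

The proof is in Appendix A.

Identification starts at a chosen time $t_\epsilon\geq0$. In [10] this time is taken to be large, and the decaying terms are omitted from then on. We state this step precisely.

**Convention (N).** *In the regression equations formed for $t\ge t_\epsilon$, the terms $\varepsilon_0$ and $\varepsilon_1$ are discarded. That is, $\overline q$ and $\rho$ are replaced in (12), (13) below by $\overline q-\varepsilon_0$ and $\rho-\varepsilon_1$.*

**Remark 2.** This is the idealization already made in [10, Lemma 1], whose state formula omits $e^{A_Kt}\xi_0$ and whose regression omits $\varepsilon_1$. It is not an operation that an observer can perform. Nothing else is neglected below.

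### A. Regression Equations for $\kappa$, $T_I$ and $x_{\delta0}$

Let $\psi_{ab}=\mathcal L_{ab}\eta\in\mathbb R^{n_\theta}$, where $\mathcal L_{ab}$ is a known selection matrix. The hypotheses of [10] are as follows. In each of them, the two mappings are heterogeneous with a common multiplier.

**Hypothesis 1.** *$\mathcal S(\psi_{ab})=\mathcal G(\psi_{ab})\theta$, with $\mathcal G(\psi_{ab})$ nonsingular.*

**Hypothesis 2.** *$\mathcal Q(\theta)=\mathcal P(\theta)T_I$, with $\mathcal P(\theta)$ nonsingular.*

**Hypothesis 3.** *$\mathcal W(\theta)=\mathcal R(\theta)\psi_d$, with $\mathcal R(\theta)$ nonsingular.*

For $\sigma>0$ write

$$
\langle\varphi_1,\varphi_2\rangle(t)=\int_{t_\epsilon}^te^{-\sigma(\tau-t_\epsilon)}\varphi_1\varphi_2^{\mathrm T}\,d\tau .
$$

For each unknown $a$, the regressand and the scalar regressor of [10] have the form

$$
\mathcal Y_a=\operatorname{adj}\{X_a\}Z_a,\qquad \mathcal M_a=\det\{X_a\}.
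$$

They are computed in the following order:

$$
\begin{array}{c|c|c|c}
\text{row}&a&X_a&Z_a\\ \hline
1&\eta&\langle\overline\varphi_f,\overline\varphi_f\rangle&\langle\overline\varphi_f,\rho\rangle\\
2&\theta&\mathcal G^\sharp(\mathcal L_{ab}\mathcal Y,\Delta)&\mathcal S^\sharp(\mathcal L_{ab}\mathcal Y,\Delta)\\
3&T_I&\mathcal P^\sharp(\mathcal Y_\theta,\mathcal M_\theta)&\mathcal Q^\sharp(\mathcal Y_\theta,\mathcal M_\theta)\\
4&\psi_d&\mathcal R^\sharp(\mathcal Y_\theta,\mathcal M_\theta)&\mathcal W^\sharp(\mathcal Y_\theta,\mathcal M_\theta)\\
5&\kappa&\operatorname{blkdiag}\{\Delta I_{2n},\mathcal M_{\psi_d}I_n\}&\operatorname{col}\{\mathcal Y,\mathcal Y_{\psi_d}\}\\
6&x_{\delta0}&\langle g,g\rangle&\langle g,\mathcal M_{\psi_d}p\rangle
\end{array} \tag{12}
$$

Here $k(t)\ge k_{\min}>0$ is a gain, and

$$
\mathcal Y=k\mathcal Y_\eta,\qquad \Delta=k\mathcal M_\eta,\qquad g^{\mathrm T}=\Delta\,C_0^{\mathrm T}V(I_{n_\delta}\otimes\mathcal Y_{\psi_d}),\qquad p=\Delta\overline q-\zeta^{\mathrm T}\mathcal Y. \tag{13}
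$$

In the notation of [10], row 1 contains $\varphi,q$ and row 6 contains $V_f,p_f$. We take these signals to be measurable and locally bounded, so that the observer is well defined. This holds, for example, if $k$ and the mappings are continuous.

**Lemma 2.** *Let Assumptions 1, 2 and Hypotheses 1–3 hold, let $\overline\varphi\in\mathrm{FE}$ over $[t_\epsilon,t_e]$, and adopt (N). Then, for every row of (12),*

$$
\mathcal Y_a=\mathcal M_a\,a\quad\text{for all }t\ge t_\epsilon,\qquad \liminf_{t\to\infty}|\mathcal M_a(t)|>0. \tag{14}
$$

The proof is in Appendix B.

### B. Convergence of the Adaptive Observer

The observer of [10] is

$$
\begin{gathered}
\hat x=\hat T_I\hat\xi,\qquad \hat\xi=z+[\Omega\ \ P\ \ \hat U]\hat\kappa,\qquad \hat\delta=h_\delta^{\mathrm T}\Phi_\delta\hat x_{\delta0},\\
\dot{\hat U}=A_K\hat U+I_n\hat\delta,\qquad \hat U(0)=0,
\end{gathered} \tag{15}
$$

$$
\dot{\hat a}=-\gamma_a\mathcal M_a(\mathcal M_a\hat a-\mathcal Y_a),\qquad a\in\{\kappa,\,T_I,\,x_{\delta0}\}. \tag{16}
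$$

The gains $\gamma_a>0$ and the initial estimates are arbitrary. The estimates $\hat a$ are constant until $t_\epsilon$.

**Theorem 1** (the theorem of [10]). *Consider (2), (3) with $(C^{\mathrm T},A)$ observable and $D\neq0$. Let Assumptions 1, 2 and Hypotheses 1–3 hold, let $\overline\varphi\in\mathrm{FE}$ over $[t_\epsilon,t_e]$, and adopt (N). Then the errors*

$$
\tilde x,\quad\tilde\delta,\quad\tilde x_{\delta0},\quad\tilde\kappa,\quad\tilde T_I,\quad\tilde U \tag{17}
$$

*of the observer (15), (16) converge to zero exponentially.*

The proof is in Appendix C. It does not use the further hypothesis $(h_\delta^{\mathrm T}\Phi_\delta\otimes I_n)\in\mathrm{FE}$ of [10].

Convention (N) enters only in rows 1 and 6 of (12). It can be avoided by estimating the transients in those rows. Let $\nu^{\mathrm T}=C_0^{\mathrm T}e^{A_Kt}$, and let $\mu$ be the known signal with Laplace transform $\operatorname{col}\{1,s,\dots,s^{n+n_\delta-1}\}/(\chi_K\chi_\delta)$. Put

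$$
\zeta_e=\operatorname{col}\{\zeta,\mu\},\qquad g_e=\operatorname{col}\{g,\Delta\mathcal M_{\psi_d}\nu\}.
$$

The *modified observer* differs from the original one in two places.

- In row 1, $(\overline\varphi_f,\rho)$ is replaced by $(\zeta_e,\overline q)$, and only the first $2n$ entries of $\mathcal Y_\eta$ are kept.
- In row 6, $g$ is replaced by $g_e$, and only the first $n_\delta$ entries of $\mathcal Y_{x_{\delta0}}$ are kept.

It does not use (5), (7) or the filters $1/(s+k_1)$, and it allows $t_\epsilon=0$.

**Theorem 2.** *Let Assumptions 1, 2 and Hypotheses 1–3 hold. Suppose that $\zeta_e\in\mathrm{FE}$ over $[t_\epsilon,t_e]$ and that the system (2), (3) with state $(x,x_\delta)$ is observable. Then, without (N), the errors (17) of the modified observer converge to zero exponentially.*

The proof is in Appendix D.

**Remark 3.** The observability condition, which also appears in [9], is necessary for this conclusion. If it fails, (2), (3) has a nonzero trajectory with $u=y=0$. This trajectory has $x_\delta(0)\ne0$ because the plant is observable. Hence $u$ and $y$ do not determine $x_{\delta0}$.

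## IV. Analytical Examples

**Convention (N) cannot be deleted from Theorem 1.** Consider

$$
\dot x=\theta_1x+\theta_2u+\delta,\quad y=x,\qquad \mathcal A_\delta=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad h_\delta=\begin{bmatrix}1\\0\end{bmatrix}, \tag{18}
$$

with $\theta_1<0<\theta_2$. Here $\psi_{ab}=\eta=\theta$ and $T_I=\psi_d=1$. Assumptions 1 and 2 hold for every bounded input. The transfer function $\theta_2/(s-\theta_1)$ determines $\theta$, so the parameter is structurally identifiable. Hypotheses 1–3 hold with the homogeneous mappings

$$
\mathcal G=\theta_1I_2,\qquad \mathcal S=\theta_1\theta,\qquad \mathcal P=\mathcal Q=\mathcal R=\mathcal W=\theta_1
$$

and multipliers $\omega^2I$.

Take $u=\cos t$, $x_0=0$ and $x_{\delta0}=\operatorname{col}\{1-\theta_2,-\theta_1\}$. Then

$$
\delta=(1-\theta_2)\cos t-\theta_1\sin t,\qquad y=\sin t .
$$

By (A2) in the Appendix, the Laplace transform of $\overline\varphi$ is $\operatorname{col}\{s,s^2\}/(\chi_K\chi_G)$. Its entries are linearly independent, so $\overline\varphi\in\mathrm{FE}$ over every interval. The same is true of $h_\delta^{\mathrm T}\Phi_\delta=[\cos t\ \ \sin t]$. Thus all hypotheses of the theorem in [10] hold, however large $t_\epsilon$ is.

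The measurements $u,y$ do not depend on $\theta$, while the disturbances for two different values of $\theta$ differ by a nonzero sinusoid. Therefore no observer driven by $u,y$ achieves $\tilde\delta\to0$ for both values. In this example, all the excitation comes from the filter transients.

**The hypotheses of Theorem 2 can be met.** Take (18) with $u=\cos2t$ and any initial states. The system (2), (3) is observable, since $u=y=0$ forces $\delta=0$.

Suppose that $c^{\mathrm T}\zeta+d^{\mathrm T}\mu$ vanishes on an interval. It is an exponential polynomial, so it vanishes identically. The mode $e^{2it}$ is absent from $\mu$, and its coefficient in $c^{\mathrm T}\zeta$ is a nonzero multiple of $c_1\theta_2/(2i-\theta_1)+c_2$. Since $\theta_2/(2i-\theta_1)$ is not real, $c=0$, and then $d=0$. Hence $\zeta_e\in\mathrm{FE}$ over every interval.

## V. Conclusion

With filter transients neglected as in [10], the convergence theorem of that paper follows from one pole–zero cancellation, Cramer's rule and linear independence. Its second excitation hypothesis is unnecessary. When the transients are kept, the original hypotheses do not guarantee that the disturbance can be recovered. Changing two of the six regression equations gives exact exponential convergence, provided that the augmented regressor is finitely exciting and the plant together with the exosystem is observable.

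## Appendix

### A. Proof of Lemma 1

By (4) and (6), the difference $\xi-z-[\Omega\ P\ U]\kappa$ solves the homogeneous equation with matrix $A_K$ and initial value $\xi_0$. This is (9).

Since $\big((h_\delta^{\mathrm T}\Phi_\delta)\otimes I_n\big)(I_{n_\delta}\otimes\psi_d)=\psi_dh_\delta^{\mathrm T}\Phi_\delta$, the matrix $V(I_{n_\delta}\otimes\psi_d)$ is the zero-state response of $(sI-A_K)^{-1}$ to $\psi_dh_\delta^{\mathrm T}\Phi_\delta$. Hence $U\psi_d=V(I_{n_\delta}\otimes\psi_d)x_{\delta0}$, and multiplying (9) by $C_0^{\mathrm T}$ gives (10).

All signals in (6)–(8) are bounded, so they have Laplace transforms, which we denote by the same letters. In particular,

$$
v^{\mathrm T}=C_0^{\mathrm T}(sI-A_K)^{-1}\psi_d\cdot h_\delta^{\mathrm T}(sI-\mathcal A_\delta)^{-1}. \tag{A1}
$$

Equations (7) become

$$
(sI-G)(F+ly)=s\,l\,\overline q,\qquad (sI-G)[N\ \ H]=-s\,l\,\zeta^{\mathrm T}.
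$$

By (5), $G+l\beta^{\mathrm T}=M_\delta\mathcal A_\delta M_\delta^{-1}$, and therefore

$$
1-\beta^{\mathrm T}(sI-G)^{-1}l=\frac{\det\{sI-G-l\beta^{\mathrm T}\}}{\det\{sI-G\}}=\frac{\chi_\delta}{\chi_G}.
$$

Substitution into (8) shows that the same scalar filter acts on $\overline q$ and on $\zeta$:

$$
\rho=\Lambda\overline q,\qquad \overline\varphi_f=\Lambda\zeta,\qquad \Lambda=\frac{s\,\chi_\delta}{(s+k_1)\chi_G}. \tag{A2}
$$

By (10) and (A1), $\overline q-\zeta^{\mathrm T}\eta$ is strictly proper with denominator $\chi_K\chi_\delta$. So $\varepsilon_1:=\Lambda(\overline q-\zeta^{\mathrm T}\eta)$ is strictly proper with the Hurwitz denominator $(s+k_1)\chi_G\chi_K$. It therefore decays, and (A2) gives (11).

For $c\ne0$, (A1) writes $v^{\mathrm T}c$ as a product of two rational functions. Both are nonzero, because $\psi_d\ne0$ and the pairs $(C_0^{\mathrm T},A_K)$ and $(h_\delta^{\mathrm T},\mathcal A_\delta)$ are observable. Thus the signal $v^{\mathrm T}c$ vanishes on no interval, and $v\in\mathrm{FE}$ over every interval.

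Finally, if $c^{\mathrm T}\overline\varphi_f=0$ on an interval, then $c^{\mathrm T}\overline\varphi=(\tfrac{d}{dt}+k_1)c^{\mathrm T}\overline\varphi_f=0$ almost everywhere on it. If $\overline\varphi\in\mathrm{FE}$ there, this forces $c=0$. ∎

### B. Proof of Lemma 2

Since $\operatorname{adj}\{X\}X=\det\{X\}I$, it suffices to check in each row that

$$
Z_a=X_a\,a,\qquad \liminf_{t\to\infty}|\det X_a|>0. \tag{A3}
$$

These conditions hold for $X_a=\langle\varphi,\varphi\rangle$ and $Z_a=\langle\varphi,\varphi^{\mathrm T}a\rangle$ whenever $\varphi\in\mathrm{FE}$ over some interval in $[t_\epsilon,\infty)$. Indeed, the matrix $\langle\varphi,\varphi\rangle$ is nondecreasing in $t$ and is positive definite at the end of that interval. We call this the *Gram case*.

*Row 1* is the Gram case with $\varphi=\overline\varphi_f$, by Lemma 1 and (N). Since $k\ge k_{\min}$, we get $\mathcal Y=\Delta\eta$ and $\liminf\Delta>0$.

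*Rows 2–4.* By row 1, (1) and Hypothesis 1,

$$
X_\theta=\Pi(\Delta)\mathcal G(\psi_{ab}),\qquad Z_\theta=\Pi(\Delta)\mathcal S(\psi_{ab})=X_\theta\theta,\qquad |\det X_\theta|\ge|\Delta|^\ell\,|\det\mathcal G(\psi_{ab})|.
$$

This is (A3) for row 2. Rows 3 and 4 follow from row 2 by the same three relations, with $(\Delta,\psi_{ab})$ replaced by $(\mathcal M_\theta,\theta)$ and Hypothesis 1 replaced by Hypothesis 2 or 3.

*Row 5* stacks the equations $\mathcal Y=\Delta\eta$ and $\mathcal Y_{\psi_d}=\mathcal M_{\psi_d}\psi_d$, and its determinant is $\Delta^{2n}\mathcal M_{\psi_d}^n$.

*Row 6.* Rows 1 and 4, together with (10), (13) and (N), give

$$
g=\Delta\mathcal M_{\psi_d}v,\qquad \mathcal M_{\psi_d}p=\Delta\mathcal M_{\psi_d}v^{\mathrm T}x_{\delta0}=g^{\mathrm T}x_{\delta0}.
$$

The factor $\Delta\mathcal M_{\psi_d}$ is nonzero for all large $t$, and $v\in\mathrm{FE}$ over every interval. So $g\in\mathrm{FE}$ over every sufficiently late interval, and this is again the Gram case. ∎

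### C. Proof of Theorem 1

By (14) and (16), $\dot{\tilde a}=-\gamma_a\mathcal M_a^2\tilde a$ for $t\ge t_\epsilon$, with $\liminf\mathcal M_a^2>0$. Hence $\tilde\kappa$, $\tilde T_I$ and $\tilde x_{\delta0}$ decay.

By Assumption 2, $\tilde\delta=h_\delta^{\mathrm T}\Phi_\delta\tilde x_{\delta0}$ decays. So does $\tilde U$, because $\dot{\tilde U}=A_K\tilde U+I_n\tilde\delta$ and $A_K$ is Hurwitz. Finally, (9) and (15) give

$$
\tilde\xi=[\Omega\ \ P\ \ \hat U]\tilde\kappa+\tilde U\psi_d-e^{A_Kt}\xi_0,\qquad \tilde x=\hat T_I\tilde\xi+\tilde T_I\xi .
$$

The signals $\Omega$, $P$, $\hat U=U+\tilde U$, $\hat T_I$ and $\xi$ are bounded. Therefore $\tilde\xi$ and $\tilde x$ decay. ∎

### D. Proof of Theorem 2

Equations (9), (10) and (A1) were derived without (5), (7) or (N). They show that $\overline q-\zeta^{\mathrm T}\eta$ has a strictly proper transform with denominator $\chi_K\chi_\delta$. Hence $\overline q=\zeta_e^{\mathrm T}\operatorname{col}\{\eta,d\}$ for a constant vector $d$. The modified row 1 is thus the Gram case, and rows 2–5 follow as in Appendix B.

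For the modified row 6, (10) gives the exact relations

$$
g_e=\Delta\mathcal M_{\psi_d}\operatorname{col}\{v,\nu\},\qquad \mathcal M_{\psi_d}p=g_e^{\mathrm T}\operatorname{col}\{x_{\delta0},\xi_0\}.
$$

This is the Gram case once we show that $\operatorname{col}\{v,\nu\}\in\mathrm{FE}$ over every interval. For constant vectors $c_1,c_2$ we have $v^{\mathrm T}c_1+\nu^{\mathrm T}c_2=C_0^{\mathrm T}w$, where

$$
\dot w=A_Kw+\psi_dh_\delta^{\mathrm T}\Phi_\delta c_1,\qquad w(0)=c_2 .
$$

If $C_0^{\mathrm T}w$ vanishes on an interval, it vanishes identically, and then $A_Kw=A_0w$. By (4), $(T_Iw,\Phi_\delta c_1)$ is a trajectory of (2), (3) with $u=y=0$. Observability gives $c_1=0$ and $c_2=0$.

Thus (14) holds in every row, and Appendix C applies unchanged. ∎
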